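# The Compressed Sensing Wire-Tap Channel When the Eavesdropper Has More Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—The compressed sensing wire-tap channel has a large secrecy capacity when the eavesdropper has fewer measurements than the intended receiver, and none when she has all of his measurements. We ask what happens when she has $d\ge 0$ more measurements than he does but misses some of his. For Gaussian matrices the answer is a harmonic sequence. If she misses at least one, and at most a vanishing fraction, then in the large system limit the secrecy capacity is exactly $1/(d+2)$ times its value when she is one measurement short. A tie leaves one half of the secrecy capacity, a lead of one leaves one third, and so on. For independent matrices the same rate is achievable, and it is optimal to leading order as the sampling rate tends to zero. The sender achieves it by using only the exponentially rare supports on which the receiver's matrix is nearly singular.

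## I. INTRODUCTION

In the wire-tap channel of Wyner [1] and of Csiszár and Körner [2], Alice keeps a message to Bob secret by exploiting some respect in which his channel is better than Eve's. Reeves, Goela, Milosavljevic and Gastpar [3] introduced a model in which a very small advantage suffices. Alice chooses the support of a vector, nature fills it with Gaussian values, and both listeners take linear measurements. If Bob has just one more measurement than Eve, most of his capacity can be used in secret. If Eve obtains that measurement too, the secrecy capacity is zero. This paper examines what lies beyond that jump when the measurements Eve acquires differ from Bob's.

The lower bounds in [3] require Bob to have strictly more measurements. Related work likewise relies on an asymmetry in Bob's favor [4] or gives him at least Eve's sampling rate [5]. In the multi-antenna wire-tap channel, beamforming can defeat an eavesdropper with more antennas [6], but here Alice controls neither signs nor amplitudes. With Gaussian matrices, once Eve has caught up, she identifies without error every support sparse enough for Bob to do so. We know of no earlier positive asymptotic secrecy rate in this regime.

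Our scheme uses nearly singular submatrices. Large submatrices of a Gaussian matrix that are far from square are all well conditioned [7]. Some square ones have an exponentially small singular value, and Shmalo [8] determined the extreme exponent; see [9] for nearly square submatrices. Those results concern the single worst submatrix. A code needs exponentially many, placed so that Bob can tell them apart and Eve cannot.

### A. Channel Model

As in [3], the input is $X\in\{0,1\}^p$ and the outputs are
$$Y=A_bV,\qquad Z=A_eV,\qquad V=WX. \tag{1}$$
Here $W$ is diagonal with i.i.d. $\mathcal N(0,1)$ entries, drawn afresh at each channel use. The matrices $A_b\in\mathbb R^{m_b\times p}$ and $A_e\in\mathbb R^{m_e\times p}$ are fixed and public.

We take both matrices to be sets of rows of one *Gaussian matrix*, meaning a matrix with i.i.d. $\mathcal N(0,1)$ entries. A row of $A_b$ that is not a row of $A_e$ is *private*, and $s$ is the number of private rows. Thus $s=m_b$ gives independent matrices, while $s=1$ means that Eve sees all of Bob's measurements but one. Throughout,
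$$m_e=m,\qquad m_b=m-d,\qquad \tfrac mp\to\rho\in(0,\tfrac12],\qquad \tfrac sp\to\beta\in[0,\rho], \tag{2}$$
where Eve's lead $d\ge-1$ is a fixed integer and $p\to\infty$.

### B. Secrecy Capacity

The secrecy capacity $C_s$ is the supremum of the rates, normalized by $p$, at which Bob's error probability and the leakage per channel use can both be made to vanish. By [2], in the form given in [3, Eq. (6)],
$$C_s=\tfrac1p\max_{U\to X\to(Y,Z)}\big[I(U;Y)-I(U;Z)\big]. \tag{3}$$
The distribution of $(U,X)$ may depend on both matrices. We impose no symmetry or sparsity constraint on it.

### C. Outline

Sections II-A and II-B give a lower and an upper bound on $C_s$. Section II-C treats the case in which they meet. The theorems are proved in Section III, using lemmas proved in the Appendix.

### D. Notations

We identify $x\in\{0,1\}^p$ with its support. We write $\mathcal X_k$ for the supports of size $k$, and $A(x)$ for the corresponding columns of $A$. For a subspace $E$, the orthogonal projection onto it is $\Pi_E$. The length of a standard Gaussian vector in $\mathbb R^\nu$ is denoted $\chi_\nu$. Logarithms have base two, $H_2$ is the binary entropy function, and $[u]_+=\max(u,0)$.

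"With high probability" (w.h.p.) means with probability tending to one over the matrices. All $o(\cdot)$ terms are deterministic and uniform over supports and input distributions. Entropies are computed for fixed matrices unless stated otherwise.

## II. MAIN RESULTS

Let
$$\Phi_k(A)=\max_{X\in\mathcal X_k}H(X\mid AWX),\qquad J_p=\tfrac1p\,\mathbb E\,\Phi_m(A_e), \tag{4}$$
where the maximum is over distributions on $\mathcal X_k$. Theorem 3 will show that $J_p$ is the height of the jump found in [3]: up to $o(1)$, it is the secrecy capacity when $A_e$ is $A_b$ with one row removed. The computation in [3], recalled in Appendix F, gives
$$H_2(\rho)-\tfrac{1-\rho}{2}\log\tfrac1{1-\rho}-o(1)\ \le\ J_p\ \le\ H_2(\rho)+o(1). \tag{5}$$
We express our results in units of $J_p$ and do not evaluate it further.

### A. Lower Bound

If $s=0$, then $Y$ is a function of $Z$ and $C_s=0$. One private row is enough for a positive rate. The following result is proved in Section III-B.

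**Theorem 1.** *If $s\ge1$, then w.h.p.*
$$C_s\ge\frac{J_p}{d+2}-o(1). \tag{6}$$

The factor $d+2$ arises as follows. Let Alice send supports of size $m$, so that for $d\ge0$ each listener is left with about $pJ_p$ bits of uncertainty. On a fraction of about $2^{-(d+1)g}$ of the supports, a private row of $A_b(x)$ lies within $2^{-g}$ of the span of the other rows. Restricting to these supports gives $(d+1)g$ bits to both listeners. It also turns the private measurement into a check of precision $2^{-g}$, which gives $g$ further bits to Bob alone. When $(d+2)g=pJ_p$, Bob's uncertainty is gone and Eve still lacks $g$ bits.

### B. Upper Bound

Define $\psi(\beta)=\frac\beta2\log\frac{e\rho}{\beta}$, with $\psi(0)=0$. This function increases to $\psi(\rho)=\frac\rho2\log e$. The next result, proved in Section III-C, covers all coding strategies.

**Theorem 2.** *If $s\ge1$, then w.h.p.*
$$C_s\le\frac{J_p+(d+1)\,\psi(\beta)}{d+2}+o(1). \tag{7}$$

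Combining (5)–(7) gives a bound for every overlap of the two matrices.

**Corollary 1.** *If $s\ge1$, and in particular if $A_b$ and $A_e$ are independent, then w.h.p.*
$$\Big|C_s-\frac{H_2(\rho)}{d+2}\Big|\le\frac\rho2\log e+o(1).$$

Since $H_2(\rho)/\rho\to\infty$ as $\rho\to0$, this determines the leading term at low sampling rates.

### C. Exact Result When Eve Sees Almost Everything

For $\beta=0$, Theorems 1 and 2 coincide and give our main result.

**Theorem 3.** *If $1\le s=o(p)$, then for every fixed $d\ge-1$,*
$$\frac{C_s}{J_p}\longrightarrow\frac1{d+2}\qquad\text{in probability.} \tag{8}$$

Thus Eve may see all of Bob's measurements but one, and any fixed number of measurements of her own, and a linear number of bits per channel use still remains secret.

Theorem 1 may seem to conflict with [3, Lemma 3], which says that no $A_b(x)$ with $k\ge m_b$ columns has a Gram determinant exponentially below the typical one. That lemma fails when $k-m_b$ is bounded, where the negative moment used in its proof is infinite. The formula for Bob's capacity in [3, Theorem 5] is unaffected, because the bound $\log\binom pk$ suffices for $k=m_b+o(p)$. We use neither statement.

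### D. Illustration of Bounds

The table gives the asymptotic bounds on $C_s$ from (5)–(7) for $\rho=0.2$, rounded outward. The gap between the second and third rows comes only from (5).

| Eve's lead $d$ | $-1$ | $0$ | $1$ | $2$ | $8$ |
|---|---|---|---|---|---|
| $C_s/J_p$ for $1\le s=o(p)$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ |
| Lower bound, any $s\ge1$ | 0.593 | 0.296 | 0.197 | 0.148 | 0.059 |
| Upper bound, $s=o(p)$ | 0.722 | 0.361 | 0.241 | 0.181 | 0.073 |
| Upper bound, independent matrices | 0.722 | 0.434 | 0.337 | 0.289 | 0.203 |

## III. PROOFS

### A. Lemmas Used in Both Bounds

Write $J=J_p$, which is bounded away from zero by (5). Set
$$\theta=\frac1{\log p},\qquad \eta=\frac\theta{20},\qquad q=\Big\lceil\frac p{\sqrt{\log\log p}}\Big\rceil,\qquad L=\lceil\sqrt p\,\rceil .$$
A matrix with $p$ columns and at most $p$ rows is *regular* if:

- all its square submatrices are invertible;
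- its operator norm is at most $3\sqrt p$;
- every submatrix whose two dimensions differ by at least $q$ has least singular value at least $\theta\sqrt p$.

Deleting rows preserves regularity. The following five lemmas are proved in Appendices A–E.

**Lemma 1.** *A Gaussian matrix with $p$ columns and at most $p$ rows is regular w.h.p.*

Let $M$ be an $n\times p$ Gaussian matrix, and let $A$ consist of its first $n-t$ rows, where $1\le t\le n\le p$. For $x\in\mathcal X_k$ with $k\ge n$, and for $1\le j\le t$, let $\tau_j(x)$ be the distance from row $n-j+1$ of $M(x)$ to the span of the rows above it. For fixed $x$, these distances are independent of each other and of $A$, and
$$\tau_j(x)\sim\chi_{\nu_j},\qquad \nu_j=k-n+j .$$
For fixed $a>0$ and integers $\nu>a$,
$$\mathbb E(\sqrt\nu/\chi_\nu)^a=(\tfrac\nu2)^{a/2}\,\Gamma(\tfrac{\nu-a}2)/\Gamma(\tfrac\nu2)=1+O_a(1/\nu).$$
Since the $\nu_j$ are distinct, it follows that
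$$\mathbb E\prod_{j:\,\nu_j>a}\big(\sqrt{\nu_j}/\tau_j(x)\big)^a\le p^{O_a(1)}. \tag{9}$$

**Lemma 2.** *(a) W.h.p., for every $k\ge n$ and every distribution of $X$ on $\mathcal X_k$,*
$$I(X;MV\mid AV)\le\frac t2\log\frac{en}t+\sum_{j=1}^t\mathbb E_X\log\frac{\sqrt{\nu_j}}{\tau_j(X)}+p^{2/3}. \tag{10}$$
*(b) Suppose $t=o(p)$, and let $P_0$ be a distribution on $\mathcal X_k$, $k\ge n$, that depends only on $A$. Then w.h.p. $I(X;MV\mid AV)=o(p)$ simultaneously for all distributions $P\le2^{p^{2/3}}P_0$.*

**Lemma 3.** *Let $A$ be regular with $n$ rows. Let $X,X'$ be random supports that always differ in at most $2L$ positions and satisfy $|X\cap X'|\ge n+q$. Then*
$$|H(X\mid AWX)-H(X'\mid AWX')|=O(L\log p).$$

**Lemma 4.** *Let $M$ be an $n\times p$ Gaussian matrix, where $m-2q\le n\le m\le k=m+O(1)$. Then w.h.p.:*

*(a) $\Phi_k(M)=pJ+o(p)$.*

*(b) There are lists $\mathcal L(z)\subset\mathcal X_k$, determined by $M$, such that $|\mathcal L(z)|\le2^{pJ+o(p)}$ for all $z$ and*
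$$\max_{x\in\mathcal X_k}\Pr\nolimits_W[x\notin\mathcal L(MWx)]=o(1).$$

For a regular matrix $A$ with $n$ rows, define
$$N(x)=\{v\in\mathbb R^p:\ Av=0,\ \operatorname{supp}v\subset x\},\qquad \Pi_x=\Pi_{N(x)} .$$
If a row $b$ is appended to $A$, then $\|\Pi_xb\|$ is the distance from $b(x)$ to the row space of $A(x)$.

Fix $r\ge1$ and consider supports in $\mathcal X_{n+r}$, for which $\dim N(x)=r$. Call $x$ and $x'$ *neighbors* if $|x\setminus x'|<q+r$. Call $x$ *near* a subspace $E$ if some unit vector of $N(x)$ is within distance $\eta$ of $E$.

**Lemma 5.** *There is a number $K=2^{o(p)}$, depending only on $p$ and $r$, such that:*

*(a) Each $x$ has at most $K$ neighbors, and a support that is not a neighbor of $x$ is not near $N(x)$.*

*(b) At most $K$ supports are near any given subspace of dimension at most $rL$.*

*(c) If $x$ is not near $E$ and $b\sim\mathcal N(0,I_p)$, then $\Pr\big[\|\Pi_xb\|\le\epsilon\,\big|\,\Pi_Eb\big]\le(\epsilon/\eta)^r$ for all $\epsilon>0$.*

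We also use the following observation from [3]. If $A$ is regular with $n$ rows and $X\in\mathcal X_k$ with $k<n$, then
$$H(X\mid AV)=0. \tag{11}$$
Indeed, distinct supports give distinct $k$-dimensional column spaces, and given $X$ the output has a density on the true one.

### B. Proof of Theorem 1

Taking $U=X$ in (3) gives
$$pC_s\ge H(X|Z)-H(X|Y). \tag{12}$$
For $d=-1$, choose $X$ attaining $\Phi_m(A_e)$ and apply (11) and Lemma 4(a).

Now let $d\ge0$, and put
$$r=d+1,\qquad g=\frac{pJ}{r+1},\qquad\epsilon=2^{-g}.$$
Let $b$ be a private row, and let $A_0$ consist of the other $m-r$ rows of $A_b$. Then $b$ is independent of $(A_0,A_e)$. In this proof $N(x)$ and $\Pi_x$ refer to $A_0$.

*Step 1: a spread-out input distribution.* We show that w.h.p. there is a distribution $P$ on $\mathcal X_m$, determined by $(A_0,A_e)$, such that
$$H_P(X|Z)\ge pJ-o(p),\qquad \|\mathbb E_P\Pi_X\|\le\frac{2r}{\sqrt p},\qquad \max_xP(x)\le2\epsilon^{r+1/2}. \tag{13}$$

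Let $A'$ be the first $m-2q$ rows of $A_e$, and let $X_0$ attain $\Phi_m(A')$. Add to $X_0$ the first $L$ positions outside it. Then delete $L$ positions one at a time, removing $i$ from the current support $x$ with probability $(\Pi_x)_{ii}/\operatorname{tr}\Pi_x$. This is the reverse iterative volume sampling of Dereziński and Warmuth [10]. Call the result $X_1$.

Since
$$\Pi_{x\setminus\{i\}}=\Pi_x-\Pi_xe_ie_i^T\Pi_x/(\Pi_x)_{ii},$$
one deletion multiplies $\Pi_x$ by $1-1/\operatorname{tr}\Pi_x$ in expectation. The product of these factors telescopes, so $\mathbb E\,\Pi_{X_1}\preceq\frac r{r+L}I$.

By Lemmas 3 and 4(a), $H(X_1|A'WX_1)\ge pJ-o(p)$. Let $P_0$ be the law of a uniformly chosen element of $\mathcal X_m$ within Hamming distance $2L$ of $X_0$. It depends only on $A'$, and the law of $X_1$ is at most $(p+1)^{2L}P_0$. Lemma 2(b) therefore gives $H(X_1|A_eWX_1)\ge pJ-o(p)$.

At most $2^{pJ-g/2}$ values of $X_1$ have probability above $\epsilon^{r+1/2}$. If their total probability is $\alpha$, then
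$$pJ-o(p)\le1+\alpha(pJ-g/2)+(1-\alpha)\Phi_m(A_e),$$
so $\alpha=o(1)$ by Lemma 4(a). Conditioning $X_1$ to avoid these values costs $o(p)$ in conditional entropy and at most doubles each probability. This gives (13).

From now on, fix regular matrices $A_0,A_e$ for which (13) and Lemma 4 hold, with $k=m$.

*Step 2: planting a nearly singular support.* Let
$$\mathcal G=\{x\in\mathcal X_m:\|\Pi_xb\|\le\epsilon\},\qquad \pi=\Pr[\chi_r\le\epsilon]=\Theta(\epsilon^r).$$
Alice will use the distribution $P(\cdot\mid\mathcal G)$. We analyze it by planting, as is done for random constraint satisfaction problems [11].

In the *planted model*, first draw $X\sim P$, and then draw $b$ from $\mathcal N(0,I_p)$ conditioned on $X\in\mathcal G$. Since $\Pr[x\in\mathcal G]=\pi$ for every $x$, the law of $X$ given $b$ is $P(\cdot\mid\mathcal G)$. The law of $b$ has density $P(\mathcal G)/\pi$ with respect to $\mathcal N(0,I_p)$. Under $\mathcal N(0,I_p)$, this density has mean one and second moment
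$$\sum_{x,x'}P(x)P(x')\Pr[x,x'\in\mathcal G]/\pi^2. \tag{14}$$

Pairs of neighbors contribute at most $2K\epsilon^{r+1/2}/\pi=o(1)$.

For any other pair, put $c=\|\Pi_x\Pi_{x'}\|$. Lemma 5(a) gives $1-c^2\ge\eta^2$. In orthonormal bases of $N(x)$ and $N(x')$, the covariance of $(\Pi_xb,\Pi_{x'}b)$ has determinant at least $(1-c^2)^r$. Bounding the joint density by its value at zero gives
$$\Pr[x,x'\in\mathcal G]/\pi^2\le e^{\epsilon^2}(1-c^2)^{-r/2}\le e^{\epsilon^2}\big(1+r\eta^{-r-2}c^2\big).$$
By (13), the mean of $c^2$ under $P\times P$ is at most $\operatorname{tr}\big[(\mathbb E_P\Pi_X)^2\big]\le2r^2/\sqrt p$. Since $1/\eta=20\log p$, the sum (14) is $1+o(1)$.

Hence the planted law of $b$ is within total variation $o(1)$ of its true law, and we may work in the planted model. In the next two steps $b$ is treated as a random variable inside entropies.

*Step 3: Eve's uncertainty.* Let $\mathcal B$ be any set of values of $b$ whose planted probability $\alpha$ is bounded away from zero. Conditioning on whether $b\in\mathcal B$ does not change the channel from $X$ to $Z$. Therefore
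$$pJ-o(p)\le H(X|Z)\le1+\alpha H(X\mid Z,\,b\in\mathcal B)+(1-\alpha)\Phi_m(A_e),$$
which gives $H(X\mid Z,\,b\in\mathcal B)\ge pJ-o(p)$.

Given $b\in\mathcal B$, the pair $(X,b)$ has density at most $1/(\alpha\pi)$ with respect to the product measure $P\times\mathcal N(0,I_p)$. Its mutual information is thus at most $rg+O(1)$. As $b\to X\to Z$ is a Markov chain,
$$H(X\mid Z,b,\,b\in\mathcal B)\ge pJ-rg-o(p)=g-o(p).$$
For fixed $\delta>0$, take $\mathcal B$ to be the set of $b$ for which Eve's conditional entropy is below $g-\delta p$. The last inequality shows that its probability must tend to zero.

*Step 4: Bob's uncertainty.* Write $Y=(Y_0,y)$, where $Y_0=A_0V$ and $y=b^TV$. Let $\mathcal L$ be the lists of Lemma 4(b) for $A_0$. For $x'\in\mathcal X_m$, let $v_{x'}$ be the shortest solution of $A_0v=Y_0$ supported on $x'$. Bob forms the set
$$\mathcal D=\{x'\in\mathcal L(Y_0)\cap\mathcal G:\ |y-b^Tv_{x'}|\le p\epsilon\}.$$

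Let $\Omega$ be the event, determined by $(X,V)$, that:

1. $X\in\mathcal L(Y_0)$ and $\|V\|\le p$;
2. for every $S\subset X$ with $|S|\ge q+r$, the restriction $V_S$ is at distance at least $1$ from $\{u_S:u\in N(X)\}$.

Given $X$, each distance in the second condition is a $\chi_\nu$ variable with $\nu\ge q$. By (19) in the Appendix, this condition fails with probability at most $2^p(e/q)^{q/2}=o(1)$. Hence $\Pr[\Omega]\to1$.

On $\Omega$ we have $X\in\mathcal D$. Indeed, $V-v_X=\Pi_XV$, so $|y-b^Tv_X|\le\epsilon\|V\|\le p\epsilon$.

Now condition on a value of $(X,V)$ in $\Omega$, and let $x'$ be a non-neighbor of $X$. Planting affects only $\Pi_Xb$, so Lemma 5 gives $\Pr[x'\in\mathcal G]\le(\epsilon/\eta)^r$.

Restricting to $S=X\setminus x'$ shows that $V-v_{x'}$ is at distance at least $1$ from $N(X)+N(x')$. Given the projection of $b$ onto this sum, $y-b^Tv_{x'}=b^T(V-v_{x'})$ is therefore Gaussian with variance at least $1$. It lies in $[-p\epsilon,p\epsilon]$ with probability at most $p\epsilon$. Since $\epsilon^{r+1}=2^{-pJ}$,
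$$\mathbb E\big[|\mathcal D|\,\big|\,\Omega\big]\le K+2^{pJ+o(p)}\,p\,\eta^{-r}\epsilon^{r+1}=2^{o(p)}.$$
By Jensen's inequality,
$$H(X\mid Y,b)\le1+p\Pr[\Omega^c]+\log\mathbb E\big[|\mathcal D|\,\big|\,\Omega\big]=o(p).$$

Markov's inequality now shows that Bob's conditional entropy is $o(p)$ outside a set of $b$ of vanishing probability. With Steps 2 and 3 and (12), this gives $pC_s\ge g-o(p)$ w.h.p. ∎

### C. Proof of Theorem 2

The main point is that Alice cannot select nearly singular supports without shortening Eve's lists.

**Lemma 6.** *In the setting of Lemma 5, fix $\mathcal L\subset\mathcal X_{n+r}$ and $\epsilon>0$. With probability at least $1-2^{-4p}$ over $b\sim\mathcal N(0,I_p)$,*
$$\big|\{x\in\mathcal L:\|\Pi_xb\|\le\epsilon\}\big|\le2^{o(p)}\max\big(1,\epsilon^r|\mathcal L|\big),$$
*where the $o(p)$ term depends only on $p$ and $r$.*

*Proof:* Let $R$ be the count on the left, and expand $\mathbb ER^L$ as a sum over $(x_1,\dots,x_L)\in\mathcal L^L$. The events for $x_1,\dots,x_{i-1}$ are determined by $\Pi_Eb$, where $E=N(x_1)+\dots+N(x_{i-1})$. By Lemma 5, at most $K$ choices of $x_i$ are near $E$, and each other choice has conditional probability at most $(\epsilon/\eta)^r$. Hence
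$$\mathbb ER^L\le\big(K+(\epsilon/\eta)^r|\mathcal L|\big)^L.$$
By Markov's inequality, $R$ exceeds $2^{4\sqrt p}\big(K+(\epsilon/\eta)^r|\mathcal L|\big)$ with probability at most $2^{-4p}$. ∎

*Reduction to types.* Fix an integer $a\ge1$. Order the rows of $A_b$ with the private ones last, and define $\tau_j,\nu_j$ as in Section III-A with $M=A_b$ and $t=s$. For a support of size $k\ge m_b$, call $j\le s$ *critical* if $\nu_j\le a$. There are at most $a$ such indices. For each of them put
$$g_j(x)=\big[\lfloor\log(1/\tau_j(x))\rfloor\big]_+ .$$

We use (9) with Markov's inequality, the bound $\Pr[\chi_\nu\le u]\le u$, and a union bound over $x$. They show that w.h.p. every support of size at least $m_b$ satisfies
$$\sum_{j\text{ not critical}}\log\frac{\sqrt{\nu_j}}{\tau_j(x)}\le\frac{2p}a,\qquad g_j(x)\le2p\ \text{ for critical }j. \tag{15}$$

The *type* $T(x)$ consists of the size $k$ and, when $k\ge m_b$, the numbers $g_j(x)$. There are $p^{O_a(1)}$ types. Conditioning on $T(X)$ preserves the Markov chain in (3) and changes each mutual information by at most $H(T(X))=O_a(\log p)$. It therefore suffices to bound
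$$\Delta=I(U;Y)-I(U;Z)$$
when $X$ has a single type. For that type, write $g=\sum_jg_j$.

Let $Y_c$ be the measurements common to Bob and Eve. Data processing gives
$$\Delta\le I(U;X)-I(U;Z)\le H(X|Z) \tag{16}$$
and $\Delta\le I(U;Y)-I(U;Y_c)\le I(X;Y|Y_c)$. For $k\ge m_b$, the latter bound, (10) and (15) yield
$$\Delta\le p\,\psi(\beta)+g+2p/a+o(p). \tag{17}$$

*Case $k<m$.* Here $\Delta\le0$ by (11) and (16).

*Case $k>m+a$.* No index is critical, so (17) holds with $g=0$. By (5),
$$\psi(\beta)\le\tfrac\rho2\log e<\rho\log\tfrac1\rho\le J+o(1).$$
Hence $\psi(\beta)$ is at most the right side of (7).

*Case $m\le k\le m+a$.* If $d=-1$, then (16) and Lemma 4(a) give $\Delta\le pJ+o(p)$, as required. Suppose $d\ge0$. Condition on $A_e$, and take its lists $\mathcal L(z)$ from Lemma 4(b).

Fix $z$ and a possible type, and let $\mathcal F$ be the random set of supports of that type. Reveal the private rows in order. Each is independent of $A_e$ and of the rows above it. At each critical index with $g_j\ge1$, apply Lemma 6 to what remains of $\mathcal L(z)$, with $\epsilon=2^{-g_j}$ and $r=\nu_j$. Since $d+1\le\nu_j\le a$, we obtain
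$$\log|\mathcal L(z)\cap\mathcal F|\le[pJ-(d+1)g]_++o(p). \tag{18}$$
More precisely, the conditional probability that $A_b$ is regular and (18) fails is at most $a2^{-4p}$.

Now substitute $z=A_eWx$. Apply Fubini's theorem, Markov's inequality, and a union bound over all $x$ and all possible types. W.h.p., for every $x$ and every type, (18) then fails with probability at most $2^{-p}$ over $W$.

Consequently, for any input distribution on $\mathcal F$, with probability $1-o(1)$ the set $\mathcal L(Z)\cap\mathcal F$ contains $X$ and satisfies (18). Conditioning on this event and using (16) gives
$$\Delta\le H(X|Z)\le[pJ-(d+1)g]_++o(p).$$
If the bracket vanishes, then $\Delta\le o(p)$. Otherwise, adding $d+1$ times (17) cancels $g$ and gives
$$(d+2)\Delta\le pJ+(d+1)\big(p\,\psi(\beta)+2p/a\big)+o(p).$$

In all cases (7) holds up to an additive $2/a$. Since $a$ is arbitrary, the theorem follows. ∎

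## IV. CONCLUSION

The secrecy capacity of the compressed sensing wire-tap channel does not vanish when Eve catches up with Bob, provided that she misses one of his measurements. If she misses only a vanishing fraction of them, it passes through $\frac12,\frac13,\frac14,\dots$ of its former value as her lead grows. When she misses a positive fraction, our bounds differ by $\frac{d+1}{d+2}\psi(\beta)$, and we do not know whether this term can be removed. The scheme also needs exponentially fine precision, and its behavior under additive noise remains open.

## APPENDIX

We use the following standard inequalities; see [12]. For $u>0$,
$$\Pr[\chi_\nu\le u]\le\big(u\sqrt{e/\nu}\,\big)^\nu,\qquad \Pr\big[\chi_\nu^2\ge\nu+2\sqrt{\nu u}+2u\big]\le e^{-u}. \tag{19}$$
The first follows by bounding the Gaussian density on a ball. The Gaussian Poincaré inequality states that $\operatorname{Var}f(w)\le\mathbb E\|\nabla f(w)\|^2$ for standard Gaussian $w$. The Efron–Stein inequality states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th variable.

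### A. Proof of Lemma 1

This is the net argument of [7], with a slowly vanishing relative gap between the dimensions. Square submatrices are invertible almost surely. The operator norm exceeds $3\sqrt p$ with probability at most $e^{-p/2}$ [7, Eq. (2.1)].

Consider a submatrix $B$, transposed if necessary, of size $n_1\times n_2$ with $n_1\ge n_2+q$. Suppose that $\|B\|\le3\sqrt p$ and that its least singular value is below $\theta\sqrt p$. Then $\|Bu\|\le4\theta\sqrt p$ for some $u$ in a fixed $\theta$-net of the unit sphere, of size at most $(3/\theta)^{n_2}$. By (19), this has probability at most
$$(3/\theta)^{n_2}(4\theta)^{n_1}(ep/n_1)^{n_1/2}\le(12\sqrt e)^p\,\theta^q.$$
There are at most $4^p$ submatrices, and $\theta^q\le2^{-p\sqrt{\log\log p}}$. ∎

### B. Proof of Lemma 2

Let $B$ be the last $t$ rows of $M$. By (19), w.h.p. every column of $B$ has squared length at most $t+p^{2/3}$. The Gaussian bound on differential entropy then gives
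$$h(BV|AV)\le h(BV)\le\tfrac t2\log(2\pi ek)+p^{2/3}.$$
Given $X=x$ and $AV$, the vector $BV$ is Gaussian, and its covariance has determinant $\prod_j\tau_j(x)^2$. Also $k/\nu_j\le n/j$, so $\sum_j\log(k/\nu_j)\le t\log(en/t)$. Subtracting $h(BV|AV,X)$ proves (a).

For (b), let $F(x)=\prod_j(\sqrt{\nu_j}/\tau_j(x))^{1/2}$. By (9) with $a=1/2$ and Markov's inequality, $\mathbb E_{P_0}F\le p^{O(1)}$ w.h.p. For every admissible $P$, the sum in (10) is then at most
$$2\log\mathbb E_PF\le2p^{2/3}+O(\log p).$$
The first term in (10) is $o(p)$ because $t=o(p)$. ∎

### C. Proof of Lemma 3

Comparing both supports with their intersection, we may assume $X'\subset X$. Let $D=X\setminus X'$. Conditioning on $D$ changes each entropy by at most $2L\log(p+1)$.

Given $D$, the two supports determine each other, and $AWX=AWX'+AWD$. The last term depends only on the entries $W_D$ of $W$ indexed by $D$. Hence $H(X'\mid AWX',D)=H(X\mid AWX,W_D,D)$, and
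$$0\le H(X\mid AWX,D)-H(X'\mid AWX',D)\le I(W_D;AWX\mid X,D).$$
With $\Sigma=A(X')A(X')^T\succeq\theta^2pI$, the right side equals
$$\tfrac12\,\mathbb E\log\det\big(I+A(D)^T\Sigma^{-1}A(D)\big)\le L\log(1+9/\theta^2).\qquad∎$$

### D. Proof of Lemma 4

Let $A'$ be the first $m-2q$ rows of $M$.

(a) Clearly $\Phi_k(M)\le\Phi_k(A')$. Lemma 2(b), applied to a maximizer for $A'$, gives the reverse inequality up to $o(p)$. Adding or deleting $k-m$ positions and using Lemma 3 gives $\Phi_k(A')=\Phi_m(A')+o(p)$. Thus w.h.p.
$$\Phi_k(M)=\Phi_m(A')+o(p). \tag{20}$$

Next, remove a row $u$ from $A'$ to obtain $A''$, and let $X$ attain $\Phi_m(A'')$. With $\Pi_x$ referring to $A''$,
$$0\le\Phi_m(A'')-\Phi_m(A')\le I(X;u^TV\mid A''V)\le\mathbb E_X\log\frac{\|u\|}{\|\Pi_Xu\|}.$$
The last step holds because $u^TV$ has variance at most $\|u\|^2$, and is Gaussian with variance $\|\Pi_Xu\|^2$ given $(X,A''V)$.

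Since $u$ is independent of $A''$, the right side has second moment $O(\log^2p)$. The Efron–Stein inequality gives $\operatorname{Var}\Phi_m(A')=O(p\log^2p)$. Finally, (20) with $n=k=m$ and the bounds $0\le\Phi_m\le p$ show that $\mathbb E\Phi_m(A')=pJ+o(p)$. This proves (a).

(b) Assume that $A'$ is regular. Let $P$ attain $\Phi=\Phi_k(A')$, and let $Q(\cdot|z)$ be its posterior given $A'V=z$. Fix $x$, and let $Q_\lambda$ be the posterior for the prior $(1-\lambda)P+\lambda\delta_x$. Since cross-entropy is at least entropy,
$$\Phi\ge(1-\lambda)\Phi+\lambda\,\mathbb E\big[-\log Q_\lambda(x|A'Wx)\big].$$
Rearranging and letting $\lambda\to0$, Fatou's lemma gives
$$\mathbb E\big[-\log Q(x|A'Wx)\big]\le\Phi\qquad\text{for every }x\in\mathcal X_k. \tag{21}$$
In particular $P(x)>0$.

With $\Sigma_x=A'(x)A'(x)^T\succeq\theta^2pI$, we have
$$\nabla_z\ln Q(x|z)=\Big(\sum_{x'}Q(x'|z)\Sigma_{x'}^{-1}-\Sigma_x^{-1}\Big)z,$$
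which has norm at most $\|z\|/(\theta^2p)$. So the function $w\mapsto\ln Q(x|A'(x)w)$ has gradient of norm at most $9\|w\|/\theta^2$. By the Poincaré inequality, its variance is at most $81p/\theta^4$.

Take
$$\mathcal L(z)=\{x:Q(x|z)\ge2^{-\Phi-p^{2/3}}\},$$
ignoring the remaining rows of $M$. Its size is at most $2^{\Phi+p^{2/3}}=2^{pJ+o(p)}$. By (21) and Chebyshev's inequality, it omits the true support with probability $O(p^{-1/3}\log^4p)$, uniformly in $x$. ∎

### E. Proof of Lemma 5

Each support has at most $K_0=\sum_{i\le2(q+r)}\binom pi=2^{o(p)}$ neighbors. Suppose $x,x'$ are not neighbors, so that $S=x\cap x'$ has at most $n-q$ elements. For a unit vector $v\in N(x)$, regularity gives
$$\theta\sqrt p\,\|v_S\|\le\|A(S)v_S\|=\|A(S^c)v_{S^c}\|\le3\sqrt p\,\|v_{S^c}\|.$$
Hence $\|v_{x\setminus x'}\|\ge\theta/4=5\eta$. So $v$ is at distance at least $5\eta$ from every vector supported on $x'$. By symmetry in $x$ and $x'$, this proves (a).

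For (b), cover the unit ball of the subspace by at most $(3/\eta)^{rL}$ balls of radius $\eta$. Each near support $x$ has a unit vector of $N(x)$ within $2\eta$ of a center. Two supports that share a center have unit null vectors within $4\eta$ of each other, so they are neighbors. We may therefore take $K=(3/\eta)^{rL}K_0=2^{o(p)}$.

For (c), given $\Pi_Eb$, the vector $\Pi_xb$ is Gaussian on $N(x)$ with covariance at least $\eta^2I$. Its density is at most $(2\pi\eta^2)^{-r/2}$, and a ball of radius $\epsilon$ has volume at most $(2\epsilon)^r$. ∎

### F. Proof of (5)

The upper bound follows from $\Phi_m\le\log\binom pm$. For the lower bound we follow [3] and take $X$ uniform on $\mathcal X_m$. Then
$$I(X;Z)\le\tfrac12\log\det\big(\tfrac mpA_eA_e^T\big)-\tfrac12\,\mathbb E_X\log\det\big(A_e(X)A_e(X)^T\big).$$
The Gram determinant of an $m\times k$ Gaussian matrix is a product of independent variables $\chi^2_{k-m+j}$, $1\le j\le m$, and $\mathbb E\log\chi_\nu^2=\log\nu+O(1/\nu)$. The right side therefore has expectation
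$$\tfrac m2\log\tfrac mp+\tfrac12\log\tbinom pm+O(\log p)=p\,\tfrac{1-\rho}2\log\tfrac1{1-\rho}+o(p).$$
Subtracting this from $H(X)=pH_2(\rho)+o(p)$ gives (5). ∎
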